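\documentclass[conference,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\para}[1]{\par\vspace{1ex}\noindent{\bf #1.}\ }

\title{Instance-Optimal PAC Privacy via Virtual Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC privacy protects a black-box learner by simulating it on other training sets. For adaptive queries, the state of the art trains one model for every possible secret, and its mutual-information (MI) bound grows linearly with the number of queries. This rules out Poisson subsampling, the canonical prior, which has $2^n$ secrets.

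We determine how little a prediction service can leak and how many models it must train to get there. Our benchmark is the best mechanism of any kind that knows all queries in advance. For every prior, an online mechanism comes within a factor of two of this benchmark in both leakage and squared error. Under Poisson subsampling, however, any constant factor at a budget of $B$ nats requires $e^{\Omega(B)}$ trainings of a general black-box learner.

Our main theorem shows that stability removes this barrier. If predictions change little when a $1/k$ fraction of the data is resampled, then $O(B/k)^{2k}\log(2B)$ models, trained offline, match the benchmark up to constant factors. This number depends on neither the dataset size nor the number of queries, and roughly its square root is necessary. The MI bound holds against every adaptive adversary, whether or not the learner is stable. The construction trains on a few points of random subcubes and interpolates an exponentially large ensemble of models that are never trained.
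\end{abstract}

\section{Introduction}\label{sec:intro}

A model served behind an API reveals its training data only through its answers. Private prediction~\cite{DF18} aims to control that leakage directly. PAC privacy~\cite{XD23} is attractive for this purpose because it needs no analysis of the learner: the curator draws the secret training set from a known prior, simulates the learner on other draws, and sets the noise from what it sees.

Zhu, Sridhar and Devadas~\cite{ZSD26} extended this approach to adaptive queries. Their curator tracks the adversary's posterior over the secret and calibrates each answer to the posterior variance, so that $T$ answers of budget $b$ leak at most $bT$. The method has since been applied to databases, fine-tuning and text generation~\cite{BYZB26,EZNDD26,MK26}.

Tracking the posterior takes one trained model per possible secret. For this reason~\cite{ZSD26} replaces Poisson subsampling by a prior on $128$ subsets, and leaves intractable secret spaces open. The restriction is costly. A seven-bit secret forces a tiny total budget, about $2.3\times10^{-4}$ nats for a membership-inference bound of $51.08\%$, and at that budget the answers are nearly independent of the set that was trained on. Under Poisson subsampling the records share the budget. With $50{,}000$ records, $11.6$ nats give the same bound on average over the records.

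Two questions arise once budgets of many nats are allowed. What is the least leakage at which a stream of queries can be answered to a given accuracy? And how many models must be trained to achieve it? Sampling from the prior gives a discouraging answer to the second question. After $B$ nats have been released, the posterior may occupy an $e^{-B}$ fraction of the prior, and a smaller sample than $e^B$ will miss it.

\para{Our Contributions}
We compare against every mechanism that knows the queries in advance, including any that publishes a privately trained model. Suppose that one of them leaks $B$ nats and has total squared error $D$.

First, we show that an online mechanism leaks at most $2B$ with error at most $2D$, for every prior (Theorem~\ref{thm:two}). Neither bound involves $T$. The mechanism keeps the noise level fixed and uses the posterior to denoise. We then replace the posterior by an arbitrary ensemble of predictors, in such a way that a poor ensemble can harm accuracy but never privacy (Theorem~\ref{thm:ensemble}).

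Our main result determines how many models are needed under Poisson subsampling. The answer depends on the stability of the learner, measured by the degree $k$ of a polynomial in the membership bits that approximates its predictions. For large datasets, the number $m$ of offline models needed to come within a large constant factor of $(B,D)$ satisfies
\[
\frac1{200}\Big(\frac{B}{2k}\Big)^{k}\le m\le\Big(\frac{CB}{k}\Big)^{2k}\log(2B)
\]
for $1\le k\le B$ and an absolute constant $C$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Thus $m$ is polynomial in $B$ for fixed $k$. Without stability it is $e^{\Theta(B)}$, even if the curator may retrain adaptively. The upper bound uses \emph{virtual ensembles}: random subcubes of the secret space are large enough to meet the posterior, yet small enough that a stable learner can be interpolated on them from few trainings.

Finally, for any prior and any learner, $O(B)$ models and a Kalman filter match the best covariance-based calibration of the whole stream up to constant factors (Theorem~\ref{thm:kalman}).

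\para{Scope}
As in~\cite{ZSD26}, the universe of records is public and the secret is the training subset. Error is measured against the secret model's own predictions. All privacy guarantees hold against adaptive adversaries. The accuracy guarantees of Section~\ref{sec:pred} are for streams that are unknown to the curator but fixed in advance, except in Remark~\ref{rm:adaptive}. The main theorem saves trainings, but its arithmetic per query is still exponential in $B$. Our constants are large, and we report no experiments.

\para{Paper Organization}
Section~\ref{sec:bg} gives background. Section~\ref{sec:comp} proves the composition theorems, and Section~\ref{sec:pred} builds the ensembles. Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions. The appendix contains complete proofs.

\section{Background}\label{sec:bg}

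\subsection{PAC Privacy}
A secret $S$ is drawn from a prior $P_S$ on a finite set $\mathcal S$, and an adversary who knows the prior and the mechanism observes an output $H$. Logarithms are natural.

\begin{theorem}[\cite{XD23}]\label{thm:pac}
Suppose that an inference task has optimal success rate $p_0$ without $H$, and that an adversary achieves $p\ge p_0$ with $H$. Then
$\KL(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(p_0))\le I(S;H)$.
\end{theorem}

We therefore call $I(S;H)$ the \emph{leakage}.

\subsection{Membership Inference Attacks}
Identify subsets of a universe of $n$ records with points of $\{\pm1\}^n$. \emph{Poisson subsampling} is the uniform prior on this cube. Its bits are independent, so $\sum_i I(S_i;H)\le I(S;H)$. Apply Theorem~\ref{thm:pac} to each bit, followed by the inequalities of Pinsker and Jensen. The success rates $p_i$ of membership inference then satisfy
\begin{equation}\label{eq:mia}
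\frac1n\sum_{i=1}^n p_i\le\frac12+\sqrt{\frac{I(S;H)}{2n}}.
\end{equation}
This is useful for any leakage well below $n$. It bounds an average over records, whereas the much smaller budgets of~\cite{ZSD26} protect each record separately.

\subsection{Stability}
Every $x:\{\pm1\}^n\to\Real^d$ has a Fourier expansion $x(s)=\sum_{F\subseteq[n]}\hat x(F)\prod_{i\in F}s_i$.

\begin{definition}[Instability]
$\Ins_k(x)=\sum_{|F|>k}\|\hat x(F)\|^2$ is the mean squared distance from $x$ to the nearest polynomial of degree at most $k$.
\end{definition}

Let $\tilde S$ be obtained from $S$ by resampling each bit independently with probability $1/k$. Then
\begin{align*}
\E\|x(S)-x(\tilde S)\|^2&=2\sum_F\big(1-(1-\tfrac1k)^{|F|}\big)\|\hat x(F)\|^2\\
&\ge\Ins_k(x).
\end{align*}
So predictions that survive such resampling have small $\Ins_k$. The quantity $\Ins_1$ is the residual of the best linear datamodel~\cite{IPELM22,SGBA23}.

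We use the hypercontractive inequality~\cite[Ch.~9]{OD14} in the following form. Let $S,S'$ be uniform, with the pairs $(S_i,S_i')$ independent and $\E[S_iS_i']=\rho$. Then every $w:\{\pm1\}^n\to\Real$ satisfies
\begin{equation}\label{eq:hyper}
\E[w(S)w(S')]\le\sum_F|\rho|^{|F|}\hat w(F)^2\le\|w\|_{1+|\rho|}^2 .
\end{equation}

\section{Adversarial Composition}\label{sec:comp}

\subsection{Setting}
We use the model of~\cite{ZSD26}. The secret is drawn once. At step $t=1,\dots,T$ the adversary chooses a query $M_t:\mathcal S\to\Real^{d_t}$ from the history $H_{t-1}$, and the curator returns $R_t$. In private prediction, $M_t(s)$ is the output on the $t$-th input of the model trained on $s$. The error is
\[
\Err=\sum_{t=1}^T\|R_t-M_t(S)\|^2 .
\]
For one-hot predictions, taking the largest coordinate of each $R_t$ changes at most $2\,\Err$ labels. A stream is \emph{fixed} if its queries do not depend on the answers. We then write $x(s)=(M_1(s),\dots,M_T(s))$.

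\begin{definition}[Attainable Pair]\label{def:att}
A \emph{synopsis} is a random variable $W$ that is conditionally independent of the interaction given $S$, together with estimates $\hat M_t$ computed from $W$ and $M_1,\dots,M_t$. The pair $(B,D)$ is \emph{attainable} if some synopsis has
\[
I(S;W)\le B,\qquad \E\sum_t\|\hat M_t-M_t(S)\|^2\le D .
\]
\end{definition}

For a fixed stream, $W$ may be the output of any mechanism designed for that stream, so the attainable pairs form the rate--distortion region of $x(S)$. For an adaptive stream, the synopsis is scored on the queries that were actually asked. Our mechanisms are given a target $(B,D)$ but are never told the synopsis.

\subsection{Instance-Optimal Composition}
First suppose that the posterior can be computed. Fix $\sigma>0$. The curator draws $Y_t\sim\Normal(M_t(S),\sigma^2I)$, adds $(M_t,Y_t)$ to the history, and answers with $R_t=\E[M_t(S)\mid H_t]$.

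\begin{theorem}[Instance-Optimal Composition]\label{thm:two}
For every prior, every adaptive adversary and every attainable $(B,D)$,
\[
I(S;H_T)\le B+\frac{D}{2\sigma^2},\qquad \E[\Err]\le D+2\sigma^2B .
\]
In particular, let $B,D>0$ and $a,b>1$ with $1/a+1/b=1$. Then $\sigma^2=D/(2(a-1)B)$ gives leakage at most $aB$ and expected error at most $bD$.
\end{theorem}

\begin{proof}
Given the synopsis, only its residuals leak. In turn, the leakage of a Gaussian channel bounds its denoising error. See Appendix~\ref{app:two}.
\end{proof}

This trade-off cannot be improved in general.

\begin{proposition}\label{prop:tight}
Let $a,b>1$ with $1/a+1/b>1$, let $D>0$, and let $S$ be a uniform sign. There are $B>0$ and $T$ such that, against any online mechanism, some adversary makes $(B,D)$ attainable and forces leakage above $aB$ or expected error above $bD$.
\end{proposition}

\begin{proof}
The adversary keeps asking for the part of $S$ that it does not yet know. See Appendix~\ref{app:tight}.
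\end{proof}

\begin{remark}[Linearity]
With per-query budget $B/T$, the mechanism of~\cite{ZSD26} adds noise of variance $T\operatorname{Var}(M_1(S))/(2B)$ to its first scalar answer alone. Its error at a fixed budget therefore grows with $T$ even if all later queries repeat the first. Theorem~\ref{thm:two} depends on the stream only through what is attainable.
\end{remark}

\subsection{Composition with an Ensemble}
Theorem~\ref{thm:two} needs the posterior, and it does not stop an adversary whose queries make the target unattainable. We address both issues at once.

\begin{definition}[Ensemble]
An \emph{ensemble} is a distribution $Q$ over members $\omega$, with a rule that assigns to each query $M_t$ predictions $g_t(\omega)\in\Real^{d_t}$. It is chosen independently of $S$. We allow two kinds. In a \emph{finite} ensemble, $\Delta_t$ denotes half the diameter of $\{g_t(\omega)\}_\omega$. In a \emph{Gaussian} ensemble, $Q$ is Gaussian, $g_t$ is affine, and $\Delta_t^2$ denotes the largest eigenvalue of the covariance of $g_t$ under $Q$.
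\end{definition}

Algorithm~\ref{alg:main} updates a belief $\pi$ as if the secret model were a member of the ensemble. It also keeps a hidden account $A$ of how far the belief's mean has been from the truth. Once the account exceeds the cap $\bar B$, the algorithm silently stops consulting the secret. This account is the individual filter of Feldman and Zrnic~\cite{FZ21}, with the whole secret as a single individual.

\begin{algorithm}[t]
\caption{Composition with an Ensemble}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} secret $S$, ensemble $Q$, noise level $\sigma$, cap $\bar B$
\State $\pi\gets Q$, \ $A\gets0$
\For{$t=1,\dots,T$}
  \State Receive $M_t$ and set $N_t\gets\max\{1,\lceil\Delta_t^2/\sigma^2\rceil\}$
  \For{$i=1,\dots,N_t$}
    \State $\mu_i\gets\E_{\omega\sim\pi}[g_t(\omega)]$
    \State $A\gets A+\|M_t(S)-\mu_i\|^2/(2N_t\sigma^2)$
    \State $v\gets M_t(S)$ if $A\le\bar B$, and $v\gets\mu_i$ otherwise
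    \State Draw $Y\sim\Normal(v,N_t\sigma^2I)$
    \State Reweight $\pi$ by $\exp(-\|Y-g_t(\omega)\|^2/(2N_t\sigma^2))$
  \EndFor
  \State Release $R_t\gets(\mu_1+\dots+\mu_{N_t})/N_t$
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, the history includes the ensemble and all draws $Y$.

\begin{theorem}[Ensemble Composition]\label{thm:ensemble}
Against any adaptive adversary, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] $I(S;H_T\mid V)\le\bar B$ for every prior and any side information $V$ about $S$ that the adversary holds at the start.
\item[(b)] Fix the secret $s$, the ensemble, and a distribution $\nu$ over members. Then $\Pr[\Err>2\sigma^2\bar B]\le2\Phi/\bar B$, where
\[
\Phi=\KL(\nu\|Q)+\frac{\E\,\E_{\omega\sim\nu}\sum_t\|M_t(s)-g_t(\omega)\|^2}{2\sigma^2}
\]
and the outer expectation is over the queries asked in a run without the cap.
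\end{enumerate}
\end{theorem}

\begin{proof}
The account measures divergence from a run that never consults the secret. Its expectation is controlled by the regret of Bayesian prediction. See Appendix~\ref{app:ensemble}.
\end{proof}

\section{PAC-Private Predictions over Intractable Secret Spaces}\label{sec:pred}

\subsection{Setting}
Let $S$ be uniform on $\{\pm1\}^n$. The curator may train models on $S$ and on $m$ other subsets before the interaction, and may evaluate them on each query. By Theorem~\ref{thm:ensemble}, it needs an ensemble that gives weight $e^{-O(B)}$ to members that predict like the secret model. Such an ensemble will usually have exponentially many members, so we must obtain their predictions without training them.

\subsection{Virtual Ensembles}
Fix $B\ge1$, an integer $1\le k\le B$ and a failure probability $\eta\in(0,1)$. Set
\begin{gather*}
\beta=16B/\eta,\qquad \ell=\lceil\beta^2/k\rceil,\qquad p=\textstyle\sum_{i\le k}\binom{\ell}{i},\\
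J=\lceil192e^{2k}/\eta\rceil,\qquad K=\lceil e^\beta\rceil,\qquad r=\lceil8p\log(2p)\rceil .
\end{gather*}

\subsubsection{Random Subcubes}
Give each record $i$ a uniform bucket $h(i)\in[\ell]$ and a uniform sign $\epsilon_i$, all independently. This defines a \emph{subcube}
\[
\psi:\{\pm1\}^\ell\to\{\pm1\}^n,\qquad \psi(z)_i=\epsilon_i\,z_{h(i)} .
\]
In words, each bucket is split into two parts, and $z$ selects one part of each bucket for training.

Draw $J$ independent subcubes $\psi_1,\dots,\psi_J$, and $K$ independent uniform points $z$ for each. The $JK$ pairs $\omega=(j,z)$ are the members of the ensemble, and $Q$ is uniform on them. Member $\omega$ stands for the training set $s_\omega=\psi_j(z)$. The members are far from independent, but they sample rare events well.

\begin{lemma}[Sampling]\label{lm:sample}
Let $w:\{\pm1\}^n\to[0,e^\beta]$ have mean in $[1/2,1]$. With probability at least $1-\eta/4$ over the ensemble, $\E_{\omega\sim Q}[w(s_\omega)]\ge1/4$.
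\end{lemma}

\begin{proof}
Two points of a subcube have correlation of order $\ell^{-1/2}$, so~\eqref{eq:hyper} bounds the second moment. See Appendix~\ref{app:sample}.
\end{proof}

\subsubsection{Interpolation}
Let $\phi(z)\in\{\pm1\}^p$ list the multilinear monomials of degree at most $k$ in $z$. For each subcube, draw $r$ fresh uniform points $z^1,\dots,z^r$, and redraw the whole list until
\begin{equation}\label{eq:gram}
\frac1r\sum_{i=1}^r\phi(z^i)\phi(z^i)^\top\succeq\frac12I .
\end{equation}
Then train a model on each $\psi_j(z^i)$. These $m=Jr$ models and the secret model are the only ones ever trained.

When $M_t$ arrives, fit a polynomial of degree at most $k$ to the values $M_t(\psi_j(z^i))$ by least squares, separately for each $j$. The prediction $g_t(\omega)$ of member $\omega=(j,z)$ is the value of the $j$-th polynomial at $z$. Write $g(\omega)=(g_1(\omega),\dots,g_T(\omega))$.

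\begin{lemma}[Interpolation]\label{lm:fit}
For every fixed stream, in expectation over the ensemble,
\[
\E\,\E_{\omega\sim Q}\|g(\omega)-x(s_\omega)\|^2\le2\,\Ins_k(x).
\]
\end{lemma}

\begin{proof}
Restriction to a subcube does not raise the degree, and it reduces $n$ variables to $\ell$. See Appendix~\ref{app:fit}.
\end{proof}

\subsection{Privacy and Accuracy Guarantees}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $D>0$. Run Algorithm~\ref{alg:main} with the virtual ensemble, $\sigma^2=D/B$ and $\bar B=100B/\eta$. For all $n$ and $T$:
\begin{enumerate}
\item[(a)] The number of models trained besides the secret one is
\[
m\le\Big(\frac{CB}{\eta k}\Big)^{2k}\,\frac{\log(2B/\eta)}{\eta},
\]
where $C$ is an absolute constant.
\item[(b)] The leakage is at most $100B/\eta$ for every learner and every adaptive adversary.
\item[(c)] On every fixed stream for which $(B,D)$ is attainable and $\Ins_k(x)\le D$, we have $\Err\le200D/\eta$ with probability at least $1-\eta$ over $S$ and the curator's coins.
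\end{enumerate}
If all $e^{O(B/\eta)}$ members are trained instead of interpolated, then (c) holds without the condition on $\Ins_k$.
\end{theorem}

\begin{proof}
The difficulty is that Lemma~\ref{lm:fit} controls an average member, whereas the algorithm relies on the exponentially rare members that resemble $S$. We weight the members by a likelihood ratio derived from the synopsis. Lemma~\ref{lm:sample} shows that the total weight is at least a constant. Averaged over $S$, no member has weight above one, so Lemma~\ref{lm:fit} still applies. See Appendix~\ref{app:main}.
\end{proof}

Each query costs $m+1$ inferences, and $N_t\,e^{O(B/\eta)}$ arithmetic operations per output coordinate. Membership guarantees follow from (b) and~\eqref{eq:mia}.

\begin{remark}[Accuracy on Adaptive Queries]\label{rm:adaptive}
Part (c) extends to adaptive adversaries if every permitted query has degree at most $k$, and one finite-valued synopsis of leakage at most $B$ always answers each of them with squared error at most $D/T$ (Appendix~\ref{app:main}). For example, suppose the predictions are degree-$k$ polynomials in $u$ counts of the training set. Then a budget of $O(k+u\log(n+1))$ serves any number of adaptive queries to any total error $D>0$, with probability $0.9$. The curator need not know which counts are involved.
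\end{remark}

\subsection{Arbitrary Priors}
For a weaker benchmark, both the stability condition and the exponential arithmetic can be dropped. Train on $m$ independent samples $S^1,\dots,S^m$ from any prior, and let $\bar x_t$ be the average of the $M_t(S^j)$. Take the Gaussian ensemble with $\omega\sim\Normal(0,I_m)$ and
\[
g_t(\omega)=\bar x_t+\frac1{\sqrt m}\sum_{j=1}^m\omega_j\big(M_t(S^j)-\bar x_t\big).
\]
The belief update is now a Kalman filter in dimension $m$, which takes time polynomial in $m$, $d_t$ and $N_t$.

\begin{theorem}\label{thm:kalman}
Let $B,D>0$ and $\eta\in(0,1)$. Run Algorithm~\ref{alg:main} with this ensemble, $m=\lceil12B/\eta\rceil$, $\sigma^2=D/B$ and $\bar B=30B/\eta$. Consider a fixed stream such that $(B,D)$ is attainable for a Gaussian vector with the covariance of $x(S)$. Then $\Err\le60D/\eta$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
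The secret is exchangeable with the samples, which bounds its ridge leverage among them. See Appendix~\ref{app:kalman}.
\end{proof}

The hypothesis covers the covariance-based calibration of~\cite{XD23,SXD25}, applied once to the entire stream with the exact covariance. It can be far more demanding than attainability. If the stream lists all degree-$k$ monomials in $u$ records, then $(u,0)$ is attainable, while the matching Gaussian needs $\Omega(\binom uk)$ nats just to halve its error. Theorem~\ref{thm:main} serves this stream with $O(u)$ nats.

\section{Lower Bounds on the Number of Models}\label{sec:lower}

A \emph{black-box} mechanism knows $S$, may keep its coins secret, and learns about each query only by evaluating it on training sets. It is \emph{offline} if the sets other than $S$ are chosen in advance and independently of $S$, as in the simulation step of~\cite{XD23,ZSD26}.

\begin{definition}
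A mechanism is \emph{$c$-competitive at degree $k$} for the target $(B,D)$ if it leaks at most $cB$ on every fixed stream, and has $\Err\le cD$ with probability at least $0.9$ on every fixed stream for which $(B,D)$ is attainable and $\Ins_k(x)\le D$.
\end{definition}

Theorem~\ref{thm:main} with $\eta=0.1$ gives an offline mechanism with $c=2000$. Degree $n$ imposes no stability condition.

\begin{theorem}\label{thm:lower}
Let $B,c\ge1$ and $D>0$, and let $S$ be uniform on $\{\pm1\}^n$.
\begin{enumerate}
\item[(a)] An offline mechanism with $m\ge1$ additional models that is $c$-competitive at degree $k\le B$ has
\[
m\ge\min\Big\{\frac1{200}\binom{\lfloor B\rfloor}{k},\ \frac{n}{60cB}\Big\}.
\]
\item[(b)] If $n\ge4cB$, a black-box mechanism that is $c$-competitive at degree $n$ must in the worst case evaluate at least $2^{\lfloor B\rfloor/2}/3$ training sets. This holds even if it chooses them adaptively and as a function of $S$.
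\end{enumerate}
\end{theorem}

\begin{proof}
With fewer models, the mechanism cannot tell a query that it must answer from one whose answer identifies $S$. See Appendix~\ref{app:lower}.
\end{proof}

Hence, for fixed $c\ge2000$, large $B$, $k\le B/2$ and unrestricted $n$, the optimal number of offline models is $(B/k)^{\Theta(k)}$. Part (b) covers every black-box way of estimating the posterior, including Markov chains started at the secret.

\section{Related Work}\label{sec:related}

\para{PAC Privacy}
The framework and its Monte Carlo calibration are due to~\cite{XD23}, and~\cite{SXD25} connects its utility to stability. Both focus on a single release. The closest work is~\cite{ZSD26}, from which we take the adversarial model, belief tracking and offline training. Its successors~\cite{BYZB26,EZNDD26,MK26} keep an explicit posterior over a small list of subsets, and~\cite{EZNDD26} also reallocates the budget that unanimous steps leave unused. We know of no earlier comparison with the best possible mechanism for a stream, nor of lower bounds on the number of simulations that such a comparison requires.

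\para{Differential Privacy}
Answering from a hypothesis that is corrected by noisy feedback is the idea behind private multiplicative weights~\cite{HR10}. Online and offline queries can differ sharply in cost under differential privacy~\cite{BSU17}, and recent work narrows the gap for linear queries~\cite{NTU26,NT26}. The number of black-box evaluations is studied in~\cite{LRSS25,SS25}. Those works protect each record of a worst-case dataset, so their bounds are not comparable with ours.

\para{Techniques}
For one release, both steps of Theorem~\ref{thm:two} are standard, the second being the I--MMSE identity~\cite{GSV05}. Additive gaps between causal and non-causal coding are studied in~\cite{DO12}. The regret bound in Theorem~\ref{thm:ensemble} is the usual one for Bayesian mixtures~\cite{KN04}. Selecting a codeword by likelihood ratio comes from source coding~\cite{SCP16}, and the exponential cost of doing so with independent samples is known from importance sampling~\cite{CD18}. Lemma~\ref{lm:sample} is a discrete relative of the subspace sampling theorem of Klartag and Regev~\cite{KR11}, which also rests on hypercontractivity. Random substitutions that reduce the number of variables appear in~\cite{Per04,GKR18}. Our least-squares estimate follows~\cite{CDL13}, and the exchangeability argument in Theorem~\ref{thm:kalman} is in the style of~\cite{MR22}. The new step is to combine subcube sampling with interpolation, obtaining a near-optimal codebook for an unknown stream from few evaluations.

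\section{Conclusion}\label{sec:concl}

The leakage needed to serve a stream of predictions is governed, up to constant factors, by the rate--distortion function of that stream. Under Poisson subsampling, stability decides how many models must be trained to reach this optimum.

Several questions remain. Our bounds on the number of models differ by roughly a square. We do not know whether the arithmetic in Theorem~\ref{thm:main} can be made polynomial for fixed $k$. It would also be valuable to obtain instance-optimality with a separate budget for each record.

\appendices
\section{Deferred Full Proofs}

We repeatedly use one consequence of the chain rule. Suppose that the same adversary interacts with two processes whose $i$-th draws, given the history, are $\Normal(v_i,\tau_i^2I)$ and $\Normal(v_i',\tau_i^2I)$. The adversary's choices contribute no divergence, so the laws $P,P'$ of the two histories satisfy
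\begin{equation}\label{eq:chain}
\KL(P\|P')=\E_P\sum_i\frac{\|v_i-v_i'\|^2}{2\tau_i^2}.
\end{equation}
We also use that $I(S;H)\le\E\,\KL(P_{H\mid S}\|P')$ for every law $P'$ that does not depend on $S$, and the conditional version of this fact.

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Let $W$ be a synopsis that attains $(B,D)$. Given $W$, compare the real interaction with the one in which $Y_t$ is centered at $\hat M_t$. The latter does not depend on $S$. By~\eqref{eq:chain}, $I(S;H_T\mid W)\le D/(2\sigma^2)$. Therefore
\begin{equation}\label{eq:leak}
I(S;H_T)\le I(S;W)+I(S;H_T\mid W)\le B+\frac D{2\sigma^2}.
\end{equation}

For a square-integrable vector $X$ and an independent standard Gaussian $Z$, let $\mathrm{mmse}(\gamma)=\E\|X-\E[X\mid\sqrt\gamma X+Z]\|^2$. This function is nonincreasing, and the identity of~\cite{GSV05} gives
\[
I(X;X+\sigma Z)=\frac12\int_0^{\sigma^{-2}}\!\!\mathrm{mmse}(\gamma)\,d\gamma\ge\frac{\mathrm{mmse}(\sigma^{-2})}{2\sigma^2}.
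\]
Apply this to $X=M_t(S)$, conditionally on $(H_{t-1},M_t)$:
\[
\E\|R_t-M_t(S)\|^2\le2\sigma^2I(S;Y_t\mid H_{t-1},M_t).
\]
Summing over $t$ yields $\E[\Err]\le2\sigma^2I(S;H_T)$, and~\eqref{eq:leak} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
Choose $a'>a$ with $1/a'+1/b>1$. Put $B=(\log2)/a'$ and $\Theta=D/(1-1/a')$, so that $\Theta>bD$. Choose $\lambda>0$ with $\Theta-\lambda^2>bD$.

Consider the queries $M_t(s)=\lambda(s-\E[S\mid H_{t-1}])$, and let
\[
u_t=\E[M_t(S)^2]=\lambda^2\,\E\operatorname{Var}(S\mid H_{t-1}).
\]
The $u_t$ are nonincreasing, $u_1=\lambda^2$, and the mechanism's expected error at step $t$ is at least $u_{t+1}$. The adversary asks the first $\tau$ of these queries, and zero queries afterwards.

Let $W$ equal $S$ with probability $1/a'$ and be blank otherwise. It answers exactly in the first case and with $0$ in the second. Its leakage is $B$ and its error is $(1-1/a')\sum_{t\le\tau}u_t$. So $(B,D)$ is attainable whenever $\sum_{t\le\tau}u_t\le\Theta$. Take the largest such $\tau\le T$.

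If $\tau<T$, the expected error is at least $\sum_{t=2}^{\tau+1}u_t>\Theta-\lambda^2>bD$. If $\tau=T$, then $u_T\le\Theta/T$, so $S$ can be guessed from the history with error probability at most $\Theta/(\lambda^2T)$. For large $T$, Fano's inequality then gives leakage above $aB$, since $aB<\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:ensemble}}\label{app:ensemble}
\emph{Part (a).} Condition on $V$ and on the ensemble. Let $P'$ be the law of the history when line 8 always sets $v=\mu_i$. The belief and the releases are functions of the history, so $P'$ does not depend on $S$. Given $S=s$, the account is a function of the history as well. The sum in~\eqref{eq:chain} consists of the increments of $A$ at the steps where $A\le\bar B$, so it is at most $\bar B$ on every path. Hence the divergence from $P'$ is at most $\bar B$ for every $s$, which proves (a).

\emph{Part (b).} Let $P_s$ be the law of the history without the cap, and let $A_\infty$ be the final account in that run. Let $P_\omega$ be the law when each $Y$ is centered at $g_t(\omega)$, and let $P_Q=\int P_\omega\,Q(d\omega)$. Apply data processing to the joint laws $\nu(d\omega)P_s$ and $Q(d\omega)P_\omega$, and then use~\eqref{eq:chain}:
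\[
\KL(P_s\|P_Q)\le\KL(\nu\|Q)+\E_{\omega\sim\nu}\KL(P_s\|P_\omega)=\Phi .
\]

Under $P_Q$, the belief $\pi$ is the posterior of $\omega$. So the next draw has the law $G$ of $g_t(\omega)+\Normal(0,N_t\sigma^2I)$ with $\omega\sim\pi$. For every $\theta$,
\[
\E_\pi e^{\langle\theta,g_t(\omega)-\mu_i\rangle}\le e^{\Delta_t^2\|\theta\|^2/2}.
\]
For finite ensembles this is Hoeffding's lemma. For Gaussian ensembles it holds because $\pi$ is Gaussian with covariance at most that of $Q$. Since $\Delta_t^2\le N_t\sigma^2$, we get $\log\E_Ge^{\langle\theta,Y-\mu_i\rangle}\le N_t\sigma^2\|\theta\|^2$. The Donsker--Varadhan inequality now gives
\begin{align*}
&\KL\big(\Normal(M_t(s),N_t\sigma^2I)\,\|\,G\big)\\
&\qquad\ge\sup_\theta\big\{\langle\theta,M_t(s)-\mu_i\rangle-N_t\sigma^2\|\theta\|^2\big\}\\
&\qquad=\|M_t(s)-\mu_i\|^2/(4N_t\sigma^2).
\end{align*}
This is half the increment of $A$. By the chain rule, $\E A_\infty\le2\KL(P_s\|P_Q)\le2\Phi$.

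Couple the capped and uncapped runs through the same coins. If $A_\infty\le\bar B$, they coincide, and convexity gives $\Err\le2\sigma^2A_\infty\le2\sigma^2\bar B$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:sample}}\label{app:sample}
Fix $z,z'\in\{\pm1\}^\ell$, and let $\rho=\langle z,z'\rangle/\ell$. Over a random subcube, $\psi(z)$ and $\psi(z')$ are uniform, and their coordinate pairs are independent with correlation $\E[z_{h(i)}z'_{h(i)}]=\rho$. Since $0\le w\le e^\beta$ and $\E w\le1$, we have $\E w^{1+|\rho|}\le e^{\beta|\rho|}$. By~\eqref{eq:hyper},
\[
\E_\psi[w(\psi(z))\,w(\psi(z'))]\le e^{2\beta|\rho|}.
\]
For independent uniform $z,z'$, the correlation $\rho$ is an average of $\ell$ independent signs. Thus
\[
\E e^{2\beta|\rho|}\le2\,\E e^{2\beta\rho}\le2e^{2\beta^2/\ell}\le2e^{2k}.
\]

Let $X_j$ be the average of $w(s_\omega)$ over the $K$ members of subcube $j$. Then $\E X_j=\E w\ge1/2$. Separating the diagonal terms,
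\[
\E X_j^2\le\frac{\E w^2}{K}+2e^{2k}\le3e^{2k}.
\]
The $X_j$ are independent, so their average has variance at most $3e^{2k}/J\le\eta/64$. By Chebyshev's inequality, it is below $1/4$ with probability at most $\eta/4$. \qed

\subsection{Proof of Lemma~\ref{lm:fit}}\label{app:fit}
Least squares acts on each output coordinate separately. Fitting the queries as they arrive is therefore the same as fitting $x$.

Fix a subcube $\psi$. For uniform $z$ we have $\E[\phi\phi^\top]=I$ and $\|\phi\|^2=p$. Write $x(\psi(z))=L\phi(z)+e(z)$, where $\E[e\,\phi^\top]=0$. Let $\hat G$ be the matrix in~\eqref{eq:gram}. The fitted coefficients $\hat L$ satisfy
\[
\hat L-L=E\,\hat G^{-1},\qquad E=\frac1r\sum_{i=1}^re(z^i)\phi(z^i)^\top .
\]
For independent uniform $z^i$, the summands have mean zero, so $\E\|E\|_F^2=(p/r)\,\E\|e\|^2$. The matrix Chernoff bound~\cite{Tro12} gives
\[
\Pr[\lambda_{\min}(\hat G)\le1/2]\le p\,e^{-r/(8p)}\le1/2 .
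\]
Conditioning on~\eqref{eq:gram} thus at most doubles $\E\|E\|_F^2$, and it ensures $\|\hat G^{-1}\|\le2$. Since $r\ge8p$,
\[
\E\|\hat L-L\|_F^2\le(8p/r)\,\E\|e\|^2\le\E\|e\|^2 .
\]
The members are independent of the $z^i$. By orthogonality, their mean squared error is $\E\|e\|^2+\E\|\hat L-L\|_F^2\le2\,\E\|e\|^2$.

Finally, let $x^{\le k}$ be the part of $x$ of degree at most $k$. Then $x^{\le k}\circ\psi$ has degree at most $k$ in $z$, so $\E\|e\|^2\le\E_z\|(x-x^{\le k})(\psi(z))\|^2$. The right side averages to $\Ins_k(x)$ over $\psi$, because $\psi(z)$ is uniform. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Parts (a) and (b).} Since $k\le\beta$, we have $k\le\ell\le2\beta^2/k$. Hence $p\le(e\ell/k)^k\le(2e\beta^2/k^2)^k$ and $\log(2p)=O(k\log(2B/\eta))$. Substituting into $m=Jr$ gives (a). Part (b) is Theorem~\ref{thm:ensemble}(a).

\emph{Part (c), Step 1: a second secret.} Let $W$ attain $(B,D)$. Draw $S'$ from the law of $S$ given $W$, conditionally independently of $S$. Then $S'$ is uniform, $I(S;S')\le B$, and
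\begin{equation}\label{eq:twin}
\E\|x(S)-x(S')\|^2=2\,\E\|x(S)-\E[x(S)\mid W]\|^2\le2D .
\end{equation}
Let $\imath(s,s')=\log\big(2^n\Pr[S'=s'\mid S=s]\big)$. The mean of $\imath(S,S')$ is $I(S;S')$. The mean of its negative part is at most $\max_{0<y\le1}y\log(1/y)=1/e$. Therefore
\begin{equation}\label{eq:plus}
\E[\imath(S,S')_+]\le B+1/e\le2B .
\end{equation}

\emph{Step 2: weights.} Define
\[
w_s(s')=e^{\imath(s,s')}\,\mathbf 1[\imath(s,s')\le\beta].
\]
Because $S'$ is uniform,
\begin{equation}\label{eq:marg}
\E_S[w_S(s')]\le1\quad\text{for every }s'.
\end{equation}
Over the ensemble, each $s_\omega$ is uniform and independent of $S$. So for every $f\ge0$,
\begin{equation}\label{eq:transfer}
\E\,\E_{\omega\sim Q}[w_S(s_\omega)f(S,s_\omega)]\le\E f(S,S').
\end{equation}

The mean of $w_s$ over a uniform point is $\Pr[\imath(S,S')\le\beta\mid S=s]$. By~\eqref{eq:plus}, $\Pr[\imath(S,S')>\beta]\le2B/\beta=\eta/8$. So this mean lies in $[1/2,1]$ for all but an $\eta/4$ fraction of the secrets $s$. Let $\bar w=\E_{\omega\sim Q}[w_S(s_\omega)]$, and let $\mathcal G$ be the event $\bar w\ge1/4$. Lemma~\ref{lm:sample} gives $\Pr[\mathcal G]\ge1-\eta/2$.

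\emph{Step 3: the comparison distribution.} On $\mathcal G$, set
\[
\nu(\omega)=Q(\omega)\,w_S(s_\omega)/\bar w\le4\,Q(\omega)\,w_S(s_\omega).
\]
On the support of $\nu$ we have $\log(\nu/Q)\le\log4+\imath(S,s_\omega)_+$. By~\eqref{eq:transfer}, \eqref{eq:plus} and $B\ge1$,
\[
\E[\mathbf 1_{\mathcal G}\,\KL(\nu\|Q)]\le\log4+4(B+1/e)\le7B .
\]
By~\eqref{eq:transfer} and~\eqref{eq:twin},
\[
\E\big[\mathbf 1_{\mathcal G}\,\E_\nu\|x(S)-x(s_\omega)\|^2\big]\le8D .
\]
The interpolation error of a member does not depend on $S$. We may therefore fix the ensemble, average over $S$ using~\eqref{eq:marg}, and then apply Lemma~\ref{lm:fit}:
\begin{equation}\label{eq:interp}
\E\big[\mathbf 1_{\mathcal G}\,\E_\nu\|x(s_\omega)-g(\omega)\|^2\big]\le8\,\Ins_k(x)\le8D .
\end{equation}
Using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ and $\sigma^2=D/B$, we obtain
\[
\E[\mathbf 1_{\mathcal G}\,\Phi]\le7B+\frac{32D}{2\sigma^2}=23B .
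\]

\emph{Step 4: conclusion.} We have $2\sigma^2\bar B=200D/\eta$. Apply Theorem~\ref{thm:ensemble}(b) conditionally on $S$ and the ensemble:
\[
\Pr[\Err>200D/\eta]\le\frac\eta2+\frac{46B}{\bar B}<\eta .
\]
If every member is trained, the left side of~\eqref{eq:interp} is zero, and this was the only use of stability. There are $JK=e^{O(B/\eta)}$ members.

\emph{Proof of Remark~\ref{rm:adaptive}.} The event $\mathcal G$ and the distribution $\nu$ depend on $S$, the ensemble and the law of the synopsis, but not on the queries. Queries of degree at most $k$ are interpolated exactly. If $\nu(\omega)>0$, then $S$ and $s_\omega$ can produce the same value of $W$, so $\|M(S)-M(s_\omega)\|^2\le4D/T$ for every permitted query $M$. Hence $\E[\mathbf 1_{\mathcal G}\Phi]\le7B+2B$ against any adversary, and Step 4 applies. \qed

\subsection{Proof of Theorem~\ref{thm:kalman}}\label{app:kalman}
Let $\Sigma$ be the covariance of $x(S)$, and let $\Gamma=\log\det(I+\Sigma/\sigma^2)$. The proof of~\eqref{eq:leak} applies equally to a Gaussian secret $X$ of covariance $\Sigma$, for which $I(X;X+\sigma Z)=\Gamma/2$. Thus $\Gamma\le2B+D/\sigma^2=3B$.

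Put $x_0=x(S)$ and $x_j=x(S^j)$. Let $\bar x$ and $\hat\Sigma$ be the mean and covariance of the uniform distribution on $x_1,\dots,x_m$, and let $u=x_0-\bar x$. Under $Q$, the vector $g(\omega)$ has law $\Normal(\bar x,\hat\Sigma)$. Choose $\nu\propto Q\exp(-\|x_0-g\|^2/(2\sigma^2))$. Then
\begin{align*}
\Phi&=-\log\E_Q\exp\big(-\|x_0-g\|^2/(2\sigma^2)\big)\\
&=\tfrac12\log\det(I+\hat\Sigma/\sigma^2)+\tfrac12(m+1)\,y,
\end{align*}
where $y=u^\top(\sigma^2I+\hat\Sigma)^{-1}u/(m+1)$. Since $\E\hat\Sigma\preceq\Sigma$, concavity bounds the mean of the first term by $\Gamma/2$.

Let $\tilde x$ be the mean of all $m+1$ vectors. Their scatter matrix is
\[
G=\sum_{j=0}^m(x_j-\tilde x)(x_j-\tilde x)^\top=m\hat\Sigma+\tfrac m{m+1}uu^\top,
\]
and $\E G=m\Sigma$. The leverages
\[
\lambda_j=(x_j-\tilde x)^\top(m\sigma^2I+G)^{-1}(x_j-\tilde x)
\]
are identically distributed. Their sum is $\tr[G(m\sigma^2I+G)^{-1}]$, which is concave in $G$. Therefore
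\[
(m+1)\,\E\lambda_0\le\tr[\Sigma(\sigma^2I+\Sigma)^{-1}]\le\Gamma .
\]
Since $x_0-\tilde x=\frac m{m+1}u$, the Sherman--Morrison formula gives $\lambda_0=\frac m{m+1}\cdot\frac y{1+y}$. Hence $\E\frac y{1+y}\le\Gamma/m$.

It follows that $\Pr[y>1]\le2\Gamma/m\le\eta/2$ and $\E[y\,\mathbf 1_{y\le1}]\le2\Gamma/m$. So $\E[\Phi\,\mathbf 1_{y\le1}]\le\Gamma/2+2\Gamma\le7.5B$. By Theorem~\ref{thm:ensemble}(b), the error exceeds $2\sigma^2\bar B=60D/\eta$ with probability at most $\eta/2+15B/\bar B=\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both parts use a single scalar query with a large scale $\Lambda$. Let $u=\lfloor B\rfloor$. Call an answer \emph{accurate} if it is within $\sqrt{cD}$ of the query's value at $S$. For every fixed query, the leakage bound and Fano's inequality show that no decoder recovers $S$ from the answer with probability above
\begin{equation}\label{eq:fano}
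\frac{cB+\log2}{n\log2}\le\frac{3cB}n .
\end{equation}

\emph{Part (a).} If $n<u$, the claim follows from $m\ge1$. Otherwise let $N=\binom uk$, and suppose that $m\le N/200$. Let $\varphi(s)\in\Real^N$ list the monomials of degree exactly $k$ in $s_1,\dots,s_u$, divided by $\sqrt N$. Then $\|\varphi(s)\|=1$ and $\E[\varphi(S)\varphi(S)^\top]=I/N$. Let $S^1,\dots,S^m$ be the mechanism's other training sets. We compare three experiments.

In the first, the query is $M(s)=\Lambda\langle\gamma,\varphi(s)\rangle$ with $\gamma\sim\Normal(0,I_N)$. It has degree $k$. It depends on only $u$ bits, so $(B,0)$ is attainable. The answer is therefore accurate with probability at least $0.9$.

In the second, the value shown at $S$ is replaced by $\Lambda\xi$, for an independent standard Gaussian $\xi$. Fix $S$ and the $S^j$, and let $\kappa$ be the squared norm of the projection of $\varphi(S)$ onto the span of the $\varphi(S^j)$. The divergence of the first experiment's values from the second's is the mutual information between $M(S)$ and $(M(S^j))_j$, which equals $-\frac12\log(1-\kappa)$. If $\kappa\le1/2$, this is at most $\kappa$, and Pinsker's inequality bounds the total variation distance by $\sqrt{2\kappa}$. That bound is trivial if $\kappa>1/2$. As the $S^j$ are independent of $S$, we have $\E\kappa\le m/N$. The two experiments are thus within distance $\sqrt{2m/N}\le0.1$, and the answer in the second is accurate with probability at least $0.8$.

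In the third, each point of $\{\pm1\}^n$ is marked independently with probability $1/(10m)$. The query $M'$ equals $M$ at unmarked points and $\Lambda\xi_s$ at marked points $s$, for independent standard Gaussians $\xi_s$. Condition on $S$ being marked. The experiment then coincides with the second unless some $S^j$ is marked. This has probability at most $0.1+m2^{-n}\le0.2$, so the answer is accurate with conditional probability at least $0.6$.

For large $\Lambda$, with conditional probability at least $0.9$, the value $M'(S)$ is farther than $2\sqrt{cD}$ from $M'(s)$ for all $s\ne S$. When both events hold, the point whose value is nearest to the answer is $S$. Removing the conditioning, this decoder succeeds with probability at least $1/(20m)$. The same is then true for some fixed $M'$, and~\eqref{eq:fano} gives $m\ge n/(60cB)$.

\emph{Part (b).} Suppose the mechanism evaluates $m<2^{u/2}/3$ sets. We may let it evaluate $S$ too. Let $F:\{\pm1\}^n\to[2^u]$ be a uniformly random function. With independent standard Gaussians, define
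\[
M(s)=\Lambda\xi_{F(s)},\qquad M'(s)=\Lambda\xi'_s .
\]
The synopsis $F(S)$ makes $(B,0)$ attainable for $M$, so the answer to $M$ is accurate with probability at least $0.9$. Sample both queries lazily. The two executions coincide until $F$ takes the same value on two distinct evaluated sets. This has probability at most $\binom{m+1}2 2^{-u}\le m^22^{-u}<1/9$.

For large $\Lambda$, all values of $M'$ are more than $2\sqrt{cD}$ apart with probability at least $0.99$. The nearest-value decoder then recovers $S$ with probability at least $0.9-1/9-0.01>3/4$. Since $n\ge4cB$, this contradicts~\eqref{eq:fano}. \qed

\end{document}
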